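# Learning the Dependence Parameter of a Product Centered Dirichlet Process

Claude

*Autonomous unpublished manuscript*

## Abstract

The product centered Dirichlet process links the clusterings of $V$ views through one parameter $\rho$, which is assigned a prior and inferred from the data. All observations come from a single random measure, so it is not evident that $\rho$ can be learned. We show that the marginals of this measure do not determine $\rho$, even when all of them are known, whereas the joint measure does as soon as $V\ge2$. We then find the exact asymptotic accuracy. Under the model, the posterior of $\log\rho$ is asymptotically normal with variance $\sigma^2/(\log\log n)^{V-1}$, where $\sigma^2$ is an explicit random variable. A closed form estimator attains this limit, and a matching minimax bound holds for every kernel. The rate and the constant are the same whether the clusterings are observed or hidden in a location mixture, including a Gaussian mixture with unknown covariance.

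## 1. Introduction

Studies that record several types of data on the same subjects often produce one clustering for each type, or *view*. The relationship between these clusterings can be as important as the clusters. An epidemiologist may ask, for example, how closely subgroups defined by biomarkers track subgroups defined by outcomes. Gao et al. (2020) test whether such clusterings are independent, and Franzolini et al. (2023) develop a Bayesian framework for dependent partitions.

Dombowsky and Dunson (2023) reduce this relationship to one number. Their product centered Dirichlet process (PCDP) is

$$
P\mid Q_1,\dots,Q_V\sim \mathrm{DP}(\rho,\,Q_1\times\cdots\times Q_V),\qquad Q_v\sim\mathrm{DP}(\gamma_v,H_v)\ \text{ independently}. \tag{1}
$$

Ties in the $v$th coordinate of a sample from $P$ define the partition $C_v$. The expected Rand index of $C_1$ and $C_2$ is $\tau_{12}=(1+\rho\tau^0_{12})/(1+\rho)$, where $\tau^0_{12}$ is its value under independence. They place a prior on $\rho$, and they show that different values of $\rho$ give different laws for $(P,Q_1,Q_2)$. A dataset, however, carries only one realization of $P$, and the $Q_v$ are latent. Can $\rho$ be learned from it, and how accurately?

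Earlier work points in both directions. One draw from a Dirichlet process with a non-atomic base measure determines its concentration (Korwar and Hollander, 1973). For a Pitman–Yor process with positive discount, the concentration cannot be estimated consistently. The discount can, with a mixed normal limit (Koriyama et al., 2022) and a Bernstein–von Mises theorem (Franssen and van der Vaart, 2022). These two results are the closest in form to ours, but they concern an observed partition whose likelihood is an explicit product.

In (1) the base measure is discrete and unknown, as in the hierarchical Dirichlet process (Teh et al., 2006). For that process, the $\log\log n$ growth of the number of clusters is well understood (Camerlenghi et al., 2019; Favaro et al., 2025), and the lower-level concentration does not affect its leading term. Nguyen (2016) recovers the base measure when the concentration is known and the number of groups diverges. We know of no earlier consistency result for $\rho$ in the PCDP.

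We show that the product form of the base measure makes $\rho$ learnable without replication. Let $q_{v1},q_{v2},\dots$ be the weights of $Q_v$. For $V\ge2$, we prove that the posterior of $\log\rho$ approaches, in total variation,

$$
\mathcal N\!\left(\log\hat\rho,\ \frac{\sigma^2}{(\log\log n)^{V-1}}\right),\qquad
\sigma^2=\frac{(V-1)!}{\gamma_1\cdots\gamma_V}\sum_{v=1}^V\gamma_v\sum_{k\ge1}q_{vk}^2, \tag{2}
$$

where $\hat\rho$ is an explicit estimator. With one view, consistent estimation is impossible, and every further view contributes a factor of $\log\log n$ to the precision.

Section 2 determines which parts of $P$ reveal $\rho$. Section 3 constructs the estimator, and Section 4 gives the posterior limit and the minimax bound. Section 5 treats two Gaussian views, and Section 6 discusses the scope of the results. All proofs are in the Supplementary Material.

## 2. Dependence in a Single Realization

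### 2.1 Model and Notation

The $\gamma_v>0$ are fixed and known, and each $H_v$ is a non-atomic probability on a Polish space $\Theta_v$. We label the atoms of $Q_v$ in stick-breaking order (Sethuraman, 1994), so that $q_{vk}=\beta_{vk}\prod_{j<k}(1-\beta_{vj})$ with independent $\beta_{vk}\sim\mathrm{Beta}(1,\gamma_v)$. We write $q$ for the collection of all these weights.

The atoms of $P$ are indexed by *cells* $\mathbf k=(k_1,\dots,k_V)\in\mathbb N^V$. Put $q_{\mathbf k}=\prod_vq_{vk_v}$ and $\lambda_{\mathbf k}=\rho q_{\mathbf k}$. The weights of $P$ are

$$
p_{\mathbf k}=G_{\mathbf k}/G,\qquad G=\sum_{\mathbf k}G_{\mathbf k},\qquad G_{\mathbf k}\mid q\sim\mathrm{Gamma}(\lambda_{\mathbf k},1)\ \text{ independently}.
$$

The *slice* $(v,k)$ consists of the cells with $k_v=k$. Its mass $p_{vk}$ is a weight of the $v$th marginal $P_v$ of $P$.

Given $p$, each of $n$ objects independently draws a cell from $p$ and receives the corresponding atom $\theta_i$. The data $\mathbf X$ may be any random element generated from these $n$ cells by a mechanism that does not otherwise involve $\rho$ or the weights. This covers the partitions themselves and every mixture model, with atoms and kernel parameters integrated over their priors. We write $\mathbb P_\rho$ and $\mathbb E_\rho$ for probability and expectation under the whole hierarchy with $\rho$ fixed.

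Throughout, $[m]=\{1,\dots,m\}$ and

$$
\ell=\log\log n,\qquad s_n=\ell^{(V-1)/2},\qquad \kappa_v=\frac{\prod_{u\ne v}\gamma_u}{(V-1)!}.
$$

In this notation, $\sigma^2=\sum_v\kappa_v^{-1}\sum_kq_{vk}^2$.

### 2.2 Marginal and Joint Measures

**Theorem 1.**

1. *For every $V\ge1$, the laws of $(P_1,\dots,P_V)$ under $\mathbb P_\rho$, $\rho>0$, are dominated by one probability measure. Hence no sequence of estimators based on the marginals is consistent at uncountably many values of $\rho$.*
2. *If $V\ge2$, there is a measurable function of $P$ that equals $\rho$ almost surely under every $\mathbb P_\rho$.*

Thus arbitrarily large independent samples from the separate views cannot replace linked observations. The reason can be seen from the beta–gamma representation (Stuart, 1962)

$$
G_{\mathbf k}=U_{\mathbf k}\exp(-E_{\mathbf k}/\lambda_{\mathbf k}). \tag{3}
$$

Given $q$, the variables $E_{\mathbf k}\sim\mathrm{Exp}(1)$ and $U_{\mathbf k}\sim\mathrm{Gamma}(1+\lambda_{\mathbf k},1)$ are all independent. In particular, the $E_{\mathbf k}$ are independent of $q$. When $\lambda_{\mathbf k}$ is small,

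$$
-\log(-\log p_{\mathbf k})\approx\log\rho+\sum_{v=1}^V\log q_{vk_v}-\log E_{\mathbf k}. \tag{4}
$$

This is an additive analysis of variance model with Gumbel errors. With one view, each unknown effect is observed once. With two or more, each effect is repeated along an infinite slice. The $\lambda_{\mathbf k}$ can then be recovered, and their sum is $\rho$.

## 3. Estimation from the Contingency Table

### 3.1 Recovering the Table

From now on $V\ge2$. We say that a sequence of events holds *with high probability* if, for every fixed $B>0$, its failure probability is $O(\ell^{-V})$ uniformly over

$$
\rho\in I_n=[\ell^{-B},\,B\log\ell].
$$

Constants in the estimates may depend on $B$.

We call the table *recoverable* from $\mathbf X$ if there are a constant $a>0$ and a probability array $\hat p=\hat p(\mathbf X)$ on $\mathbb N^V$ such that, with high probability, some relabeling of the clusters within each view gives

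$$
\sum_{\mathbf k}|\hat p_{\mathbf k}-p_{\mathbf k}|\le\eta_n:=\exp(-\ell^{-a}\log n). \tag{5}
$$

This rate is slower than every power of $n$. It suffices because (4) involves the weights through two logarithms, and $\log\log(1/\eta_n)\sim\ell$.

**Proposition 1.** *The table is recoverable in each of the following cases.*

1. *The data include $C_1,\dots,C_V$.*
2. *Each $H_v$ has a bounded density on $\Theta_v=\mathbb R^{d_v}$, and $X_i\mid\theta_i,\Sigma\sim\mathcal N(\theta_i,\Sigma)*F$ independently, where $F$ is any known distribution. The covariance $\Sigma$ is drawn from a prior, independently of the rest of the model. This prior and each $H_v$ have a finite moment of some positive order.*

Taking $F=\delta_0$ gives Gaussian location mixtures with unknown covariance. Taking $\Sigma=0$ gives location mixtures with an arbitrary known error law. The proof uses nonnegative polynomials that vanish at the atoms, an idea from the method of moments (Lindsay, 1989; Wu and Yang, 2020). We do not try to optimize the rate in (5). See Ascolani (2026) for recent work on estimating the mixing measure itself.

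### 3.2 A One-Step Estimator

Within each view, sort the slices of $\hat p$ by decreasing mass. Set $m=\lfloor\ell^{1-1/(2V)}\rfloor$ and

$$
\hat T_{\mathbf k}=1-\log\hat p_{\mathbf k},\qquad Y_{\mathbf k}=-\log\hat T_{\mathbf k}-c_0,
$$

where $c_0$ is Euler's constant. Let $\bar Y$ be the average of $Y_{\mathbf k}$ over $[m]^V$. Let $\bar Y_{vk}$ be its average over the cells with $k_v=k$ and $k_u\le m$ for all $u\ne v$. Fitting (4) gives the preliminary estimates

$$
\tilde\lambda_{\mathbf k}=\exp\Big\{\sum_v\bar Y_{vk_v}-(V-1)\bar Y\Big\},\qquad
\tilde\rho=\sum_{\mathbf k\in[m]^V}\tilde\lambda_{\mathbf k},\qquad
\tilde q_{vk}=\frac{e^{\bar Y_{vk}}}{\sum_{j\le m}e^{\bar Y_{vj}}}.
$$

We improve them by one scoring step, in the manner of Le Cam. The step uses the sets

$$
S_{vk}=\Big\{\mathbf k:\ k_v=k,\ \ \sum_{u\ne v}\frac{m\lceil k_u/m\rceil}{\gamma_u}\le\ell-\sqrt{m\ell}\Big\}.
$$

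Their size does not depend on $k$, and comparison with the volume of a simplex gives $|S_{vk}|\sim\kappa_vs_n^2$. Define

$$
\log\hat\rho=\log\tilde\rho+\sum_{v}\sum_{k\le m}\frac{\tilde q_{vk}}{|S_{vk}|}\sum_{\mathbf k\in S_{vk}}\big(1-\tilde\lambda_{\mathbf k}\hat T_{\mathbf k}\big),\qquad
\hat\sigma^2=\sum_v\frac1{\kappa_v}\sum_{k\le m}\tilde q_{vk}^2. \tag{6}
$$

If any quantity needed in (6) is undefined, set $\hat\rho=\hat\sigma=1$.

**Theorem 2.** *Suppose the table is recoverable. Under every $\mathbb P_\rho$, we have $\hat\sigma\to\sigma$ in probability and*

$$
\big(s_n(\log\hat\rho-\log\rho),\ \sigma\big)\overset{d}{\longrightarrow}(\sigma Z,\ \sigma),
$$

*where $Z\sim\mathcal N(0,1)$ is independent of $\sigma$. Moreover, there is a constant $C$ such that, for all large $n$ and all $x\ge2$,*

$$
\sup_{\rho\in I_n}\mathbb P_\rho\big(s_n|\log\hat\rho-\log\rho|>x\big)\le C(x^{-2}+\ell^{-V}). \tag{7}
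$$

The variance has a direct interpretation. By Lemma 1 of the Supplementary Material, the nonempty cells of the contingency table asymptotically fill the simplex $\sum_vk_v/\gamma_v\le\ell$. There are about $\gamma_1\cdots\gamma_V\ell^V/V!$ of them, which might suggest the rate $\ell^{-V/2}$. But $\rho=\sum_{\mathbf k}\lambda_{\mathbf k}$ depends mainly on the largest clusters, and a fixed slice has only about $\kappa_v\ell^{V-1}$ nonempty cells. The effect of slice $(v,k)$ is estimated with variance $1/(\kappa_v\ell^{V-1})$, and it enters $\log\rho$ with coefficient $q_{vk}$. Summing these contributions gives (2).

## 4. Posterior Inference

Fix $\rho_0>0$ and put $\rho_t=\rho_0e^{t/s_n}$. Let $\Lambda_n(t)$ be the likelihood ratio of $\rho_t$ to $\rho_0$ based on $\mathbf X$, with all latent variables integrated out. It is well defined because every assignment of the objects to cells has positive probability under every $\rho$. Write $\hat\Delta=s_n(\log\hat\rho-\log\rho_0)$.

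**Theorem 3.** *Suppose the table is recoverable. The following statements hold under $\mathbb P_{\rho_0}$.*

1. *For every $t\in\mathbb R$,*
$$
\log\Lambda_n(t)=\frac{t\hat\Delta}{\hat\sigma^2}-\frac{t^2}{2\hat\sigma^2}+o_P(1).
$$
2. *Let the prior density $\pi(\rho)$ be continuous and positive at $\rho_0$, with $\int(\rho^{-c}+e^{c\rho})\pi(\rho)\,\mathrm d\rho<\infty$ for some $c>0$. Then*
$$
\Big\|\Pi(\log\rho\in\cdot\mid\mathbf X)-\mathcal N\big(\log\hat\rho,\ \hat\sigma^2/s_n^2\big)\Big\|_{\mathrm{TV}}\overset{p}{\longrightarrow}0 .
$$

Every Gamma prior satisfies these conditions. Together with Theorem 2, the first statement says that the model is locally asymptotically mixed normal (Jeganathan, 1982). The second implies that equal-tailed credible intervals have the correct asymptotic coverage under $\mathbb P_{\rho_0}$.

The proof avoids the sum over latent counts in the partition probability function. We shift the weights in a least favorable direction and check that their prior barely changes, a device used by Castillo and Rousseau (2015). The likelihood ratio of the latent gamma variables is then asymptotically a function of $(\hat\rho,\hat\sigma)$, so it survives the passage to the observed data. This is related to the treatment of information loss by Le Cam and Yang (1988).

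The resulting lower bound needs no assumption on the kernel.

**Corollary 1.** *Let $\mathbf X$ be any data as in Section 2.1, and let $\check\rho>0$ be any sequence of estimators. For every nondegenerate compact interval $I\subset(0,\infty)$ and every nondecreasing $w:[0,\infty)\to[0,\infty)$,*

$$
\liminf_{n\to\infty}\ \sup_{\rho\in I}\ \mathbb E_\rho\,w\big(s_n|\log\check\rho-\log\rho|\big)\ \ge\ \mathbb E\,w(\sigma|Z|).
$$

*If the table is recoverable and $w$ is bounded and continuous, then $\hat\rho$ attains the bound.*

For squared error, the right side is $\sum_v\{\kappa_v(1+\gamma_v)\}^{-1}$.

## 5. Example: Two Gaussian Views

Dombowsky and Dunson (2023) analyze birth weight and gestational age with Gaussian kernels, Gaussian base measures and $\gamma_1=\gamma_2=1$. Proposition 1 applies to the infinite version of this model. Here

$$
\sigma^2=\sum_kq_{1k}^2+\sum_kq_{2k}^2,\qquad \mathbb E\sigma^2=1 .
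$$

On every interval, the maximum mean squared error of any estimator of $\log\rho$ is therefore at least $\{1-o(1)\}/\log\log n$. Revealing the true clusterings would not lower this bound. To halve the asymptotic posterior standard deviation, one must raise $\log n$ to the fourth power.

In this example $\tau_{12}=1/2+1/\{2(1+\rho)\}$. Under a Gamma prior on $\rho$, the delta method shows that the posterior of $\tau_{12}$ is asymptotically normal with standard deviation

$$
\frac{\rho_0\,\sigma}{2(1+\rho_0)^2\sqrt{\log\log n}} .
$$

The realized Rand index behaves differently. Given $p$, it is a bounded U-statistic, so it lies within $O_P(n^{-1/2})$ of a function of $p$. The agreement between two clusterings can thus be known precisely while the parameter that generated it remains uncertain.

## 6. Discussion and Extensions

We have shown that the dependence parameter of the PCDP is learnable exactly when there are at least two linked views, and we have found the optimal rate and constant. The results are asymptotic in $\ell$, which is about $1.9$ at $n=10^3$ and $3.0$ at $n=10^9$. We therefore regard (6) as a theoretical device. In applications, the slow rate is a reason to examine sensitivity to the prior on $\rho$ even in very large samples. If each view is truncated to a fixed number of components by the finite Dirichlet approximation, consistency is lost altogether, because the finite table has a positive density under every $\rho$.

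The rate may also bear on computation. The update of Escobar and West (1995) conditions on a latent count of order $\log n$, so it moves $\log\rho$ by about $(\log n)^{-1/2}$. This is far less than the posterior scale in (2). The comparison offers a heuristic explanation for the better mixing that Dombowsky and Dunson report with a grid update.

Our statements treat $\rho$ as fixed and the random measures as drawn from the model. A fixed population with finitely many clusters requires a different analysis. For other kernels, including regression kernels, Corollary 1 already supplies the lower bound, and verifying (5) would give the remaining conclusions.

# Supplementary Material

## A. Proofs and Additional Results

Positive constants $C$ and $c$ may change between occurrences, and $n$ is always sufficiently large. We assume $V\ge2$ except in the first part of Theorem 1.

### A.1 Decay of the Weights

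Put

$$
N=\lceil3\ell\max_v\gamma_v\rceil,\qquad |\mathbf k|=\sum_v\frac{k_v}{\gamma_v},\qquad \mathcal D=\{\mathbf k:|\mathbf k|\le\ell+m\},\qquad T_{\mathbf k}=1-\log p_{\mathbf k}.
$$

Note that $\ell^{2/3}=o(m)$ and $m=o(\ell)$.

**Lemma 1.** *Fix $a>0$. There is a deterministic integer $b=O(\log\ell)$ such that the following hold with high probability.*

(a) $\sum_{\mathbf k\in[N]^V}\{|\lambda_{\mathbf k}T_{\mathbf k}-E_{\mathbf k}|+|\log(\lambda_{\mathbf k}T_{\mathbf k})-\log E_{\mathbf k}|\}=O(\log^{V+1}\ell)$.

(b) *If $|\mathbf k|\le\ell-m$, then $p_{\mathbf k}\ge\sqrt{\eta_n}$. Also $\sum_{\mathbf k\notin\mathcal D}p_{\mathbf k}\le n^{-2}$.*

(c) *For every $v$, $p_{vj}\le p_{vk}/2$ whenever $k\le N-b$ and $j\ge k+b$.*

(d) *For every $v$, $\sum_{k>m/2}q_{vk}\le\ell^{-V}$.*

*Proof.* The sums $W_{vk}=-\sum_{j\le k}\log(1-\beta_{vj})$ have independent exponential increments with mean $1/\gamma_v$. They satisfy $\sum_{j>k}q_{vj}=e^{-W_{vk}}$ and $q_{vk}=e^{-W_{vk}}\beta_{vk}/(1-\beta_{vk})$. Chernoff and union bounds show that, with high probability, for all $v$ and $k\le N$,

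$$
|W_{vk}-k/\gamma_v|\le\ell^{2/3},\qquad -\log q_{vk}=W_{vk}+O(\log\ell). \tag{A.1}
$$

This gives (d). The same bounds show that for any $C_1$ there is a $C_2$ such that, with $b=\lceil C_2\log\ell\rceil$ and with high probability,

$$
W_{v,k+b}-W_{vk}\ge C_1\log\ell\qquad\text{for all } v \text{ and } 0\le k\le N. \tag{A.2}
$$

Let $S$ be a deterministic nonempty set of cells. Write $q(S)$ and $p(S)$ for its masses, and put $T(S)=1-\log p(S)\ge1$. As in (3), the sum of the $G_{\mathbf k}$ over $S$ can be represented as $U\exp\{-E/(\rho q(S))\}$. Then

$$
\rho q(S)T(S)-E=\rho q(S)(1-\log U+\log G).
$$

The shape of $U$ lies in $[1,1+B\log\ell]$. Hence, for any $D$, there is a $C$ such that $\ell^{-C}\le E\le C\log\ell$ and $|\log U|\le C\log\ell$, except with probability $O(\ell^{-D})$. Applying this also to $S=\mathbb N^V$ gives $\rho|\log G|=O(\log^2\ell)$. Therefore

$$
|\rho q(S)T(S)-E|\le Cq(S)\log^2\ell. \tag{A.3}
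$$

In particular, $\rho q(S)T(S)=O(\log^2\ell)$. If the right side of (A.3) is at most $E/2$, then $\rho q(S)T(S)\ge E/2$. Otherwise $q(S)\ge\ell^{-O(1)}$, and so $\rho q(S)T(S)\ge\rho q(S)\ge\ell^{-O(1)}$. Since $|\log\rho|=O(\log\ell)$, both cases give

$$
\log T(S)=-\log q(S)+O(\log\ell). \tag{A.4}
$$

By a union bound, (A.3) and (A.4) hold with high probability for all single cells in $[N]^V$, all slices $(v,k)$ with $k\le N$, and the tails $\{\mathbf k:k_v>N\}$.

For (b), (A.1) and (A.4) give $\log T_{\mathbf k}=|\mathbf k|+O(\ell^{2/3})$ on $[N]^V$. If $|\mathbf k|\le\ell-m$, then $T_{\mathbf k}\le e^{-m/2}\log n$, which implies $p_{\mathbf k}\ge\sqrt{\eta_n}$. Each cell of $[N]^V\setminus\mathcal D$, and each tail, has $T\ge e^{m/2}\log n$ and hence mass at most $n^{-3}$. These $O(\ell^V)$ sets cover the complement of $\mathcal D$.

For (c), take $C_1$ large. Then (A.1), (A.2) and (A.4) show that $\log T$ increases by at least $1$ from slice $(v,k)$ to slice $(v,j)$. For $j>N$, use the tail that contains the slice. Since $T\ge1$, it follows that $p_{vj}\le p_{vk}/e$.

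For (a), the first terms sum to $O(\log^2\ell)$ by (A.3). If $C_1$ is large, every cell with $q_{\mathbf k}\le\ell^{-C_1}$ has $|\lambda_{\mathbf k}T_{\mathbf k}/E_{\mathbf k}-1|\le\ell^{-V}$. Such cells contribute $O(1)$ to the logarithmic terms. By (A.2), all other cells lie in $[b]^V$, and by (A.4) each contributes $O(\log\ell)$. ∎

### A.2 Proof of Theorem 1

*Proof of part 1.* We first condition on $q$. List the slices $(v,k)$ with $k\ge2$ in increasing order of $k$, breaking ties by $v$. Let $M_i$ be the sum of the $G_{\mathbf k}$ in the $i$th slice. Assign each cell other than $\mathbf 1=(1,\dots,1)$ to the last listed slice that contains it.

Write $M_i=A_i+A_i'$, where $A_i$ is the contribution of the cells assigned to slice $i$. Then $A_i$ is a gamma variable independent of $(A_i',M_{i+1},M_{i+2},\dots)$. If slice $i$ is $(v,k)$, every cell contributing to $A_i'$ has another coordinate at least $k$. By the mean of the beta distribution,

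$$
\mathbb E(A_i'/M_i\mid q)\le\delta_i:=\sum_{u\ne v}\sum_{j\ge k}q_{uj}.
$$

The $\delta_i$ are almost surely summable, since their expectations decay geometrically.

For large $i$, the shape of $A_i$ is at most $1$, so its density is decreasing. The total variation distance between the laws of $A_i+x$ and $A_i$ is then $\mathbb P(A_i\le x\mid q)$ for $x\ge0$. Thus the expected distance from the conditional law of $M_i$ given $(M_j)_{j>i}$ to the law of $A_i$ is at most

$$
\mathbb P(A_i\le A_i'\mid q)=\mathbb P(A_i'/M_i\ge1/2\mid q)\le2\delta_i.
$$

Its expected distance to the marginal law of $M_i$ is therefore at most $4\delta_i$. Iterating, for large $J$ the law of $(M_i)_{i>J}$ is within $4\sum_{i>J}\delta_i$ of the product of its marginals.

Each $M_i$ has a density given its successors, so $(M_1,\dots,M_J)$ has a density given $(M_i)_{i>J}$. Consider a set that is null for the product of all the marginals. By Fubini's theorem, its section in the first $J$ coordinates is Lebesgue null, except on a set of tails that is null for the product law. Its probability under the law of $M=(M_i)$ is thus at most $4\sum_{i>J}\delta_i$. Letting $J\to\infty$ shows that, given $q$, the law of $M$ is absolutely continuous with respect to the product of its marginals.

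The variable $G_{\mathbf 1}$ enters $G$ but no $M_i$, so $G$ has a density given $M$ and $q$. Let $\mu_{v,\rho}$ be the unconditional law of the slice sums $(Gp_{vk})_{k\ge2}$. Integrating over the independent weight sequences of the views gives

$$
\mathcal L_\rho(M,G)\ll\mu_{1,\rho}\otimes\cdots\otimes\mu_{V,\rho}\otimes\mathrm{Leb}. \tag{A.5}
$$

We next show that the null sets of $\mu_{v,\rho}$ do not depend on $\rho$. For $J\ge2$, the remainder $R_J=\rho\sum_{k>J}q_{vk}$ has a positive density on $(0,\rho)$. Given $R_J$, the slice sums with $k>J$ have a law that does not depend on $\rho$. They are conditionally independent of the sums with $2\le k\le J$, which have a positive joint density. Hence a set that is null for $\mu_{v,\rho}$ has $\mathbb P_{\rho'}$-probability zero on the event $\{R_J<\rho\}$. Since $R_J\to0$ almost surely, it is null for $\mu_{v,\rho'}$.

We may therefore put $\rho=1$ on the right side of (A.5) and replace Lebesgue measure by an equivalent probability. The marginals of $P$ are functions of $(M,G)$ and of independent atoms whose law does not involve $\rho$. This proves domination. Consistency at two parameter values forces the corresponding laws to be singular, and a dominated family contains at most countably many pairwise singular probabilities.

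*Proof of part 2.* The proof of (7) in Section A.4 uses only the property (5) of $\hat p$, and it does not use Theorem 1. We may apply it with $\hat p=p$. The sorted array $p$ is a measurable function of $P$, because the atoms and slice masses within each view are almost surely distinct. Choose $n_j$ with $s_{n_j}\ge j^2$, and take $x=s_{n_j}^{1/2}$ in (7). By the Borel–Cantelli lemma, the estimators converge along $n_j$ to $\rho$, almost surely under every $\mathbb P_\rho$. ∎

### A.3 Proof of Proposition 1

*Proof.* By Lemma 1(b), with high probability the mass outside $[N]^V$ is at most $n^{-2}$. For part 1, let $\hat p$ be the contingency table divided by $n$. Hoeffding's inequality bounds its error by $n^{-1/3}$ in every cell of $[N]^V$, with high probability. This gives (5) with $a=1$.

For part 2, put $d=\sum_vd_v$, $K=N^V$ and $R=\ell^{C_3}$. Let $\mathcal M$ be the class of triples $(A,\mu,\Sigma)$ such that:

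- $A=\prod_vA_v$ lies in the centered ball of radius $R$;
- each $A_v\subset\mathbb R^{d_v}$ has $N$ points, at mutual distances at least $1/R$;
- $\mu$ is a probability on $A$, and $\Sigma$ is a covariance matrix with $\|\Sigma\|\le R$.

Let the *true triple* $(A,\mu,\Sigma)$ consist of the grid of the first $N$ atoms in each view, $P$ conditioned on that grid, and the true covariance. If $C_3$ is large, the density and moment assumptions place it in $\mathcal M$ with high probability.

Set $\omega=1/(KR)$ and $\mathcal F=\omega\{-K,\dots,K\}^d$, and write $\varphi$ for characteristic functions. Choose $(A',\mu',\Sigma')$ from a countable dense subset of $\mathcal M$ to minimize, within $n^{-1/3}$,

$$
\max_{t\in\mathcal F}\Big|\varphi_{\mu'}(t)e^{-t^\top\Sigma't/2}\varphi_F(t)-\frac1n\sum_{j=1}^ne^{\mathrm it^\top X_j}\Big|.
$$

Let $\hat p$ be the array of weights of $\mu'$. On $\mathcal F$ we have $\|t\|\le\sqrt d/R$, so $|\varphi_F|$ and both Gaussian factors are at least $1/2$. Hoeffding's inequality gives, with high probability,

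$$
\max_{t\in\mathcal F}\big|\varphi_\mu(t)e^{-t^\top\Sigma t/2}-\varphi_{\mu'}(t)e^{-t^\top\Sigma't/2}\big|\le Cn^{-1/3}. \tag{A.6}
$$

The rest of the argument is deterministic. We use that the absolute Fourier coefficients of $\sin^2(x/2)$ sum to $1$, and that an upper bound of $1$ on this sum is preserved by translations, averages and products.

*Covariances.* Let $u$ be a coordinate vector or the sum of two distinct ones. Suppose that $\tau=u^\top(\Sigma'-\Sigma)u>0$; the case $\tau<0$ is symmetric. Let $Y$ be the sum of $u^\top z$, with $z\sim\mu'$, and an independent $\mathcal N(0,\tau)$ variable. The function

$$
f(y)=\prod_{x\in A}\sin^2\{\omega(y-u^\top x)/2\}
$$

vanishes on the projection of $A$. Dividing (A.6) by $e^{-t^\top\Sigma t/2}$ at the frequencies $t=j\omega u$, $|j|\le K$, gives $\mathbb Ef(Y)\le Cn^{-1/3}$.

Since $\omega^2\tau\le1$, the density of $\omega Y$ modulo $2\pi$ is at most $C/(\omega\sqrt\tau)$. By a union bound, with probability at least $1/2$ all $K$ sines exceed $c\omega\sqrt\tau/K$ in absolute value. Therefore $(c\omega\sqrt\tau/K)^{2K}\le Cn^{-1/3}$. By polarization, $\|\Sigma-\Sigma'\|\le\ell^{O(1)}n^{-1/(3K)}$. Returning to (A.6), we obtain

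$$
\max_{\mathcal F}|\varphi_\mu-\varphi_{\mu'}|\le\zeta:=n^{-1/(4K)}.
$$

*Locations.* For $A_0\subset A$, define

$$
g_{A_0}(z)=\prod_{x\in A_0}\frac1d\sum_{j=1}^d\sin^2\{\omega(z_j-x_j)/2\}.
$$

Its frequencies lie in $\mathcal F$, and $g_{A_0}(z)\ge\{c\omega\operatorname{dist}(z,A_0)\}^{2|A_0|}$ for $\|z\|\le R$. Since $g_A$ vanishes on $A$, we have $\int g_A\,\mathrm d\mu'\le\zeta$. With $\alpha=\zeta^{1/(4K)}$, this gives

$$
\mu'\{z:\operatorname{dist}(z,A)>\alpha\}\le\sqrt\zeta\,(c\omega)^{-2K}\le\alpha .
$$

Because $\alpha<1/(2R)$, lying within distance $\alpha$ defines a partial matching between $A_v'$ and $A_v$. Extend it to a bijection in each view, and use these bijections to move $\mu'$ to a measure $\mu''$ on $A$. All but mass $\alpha$ moves by at most $\alpha$, so $\max_{\mathcal F}|\varphi_{\mu''}-\varphi_\mu|\le4\alpha$.

*Weights.* Integrating $g_{A\setminus\{x\}}$ against $\mu-\mu''$ gives $|\mu\{x\}-\mu''\{x\}|\le4\alpha\{R/(c\omega)\}^{2K}$ for each $x\in A$. After relabeling, therefore,

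$$
\sum_{\mathbf k}|\hat p_{\mathbf k}-p_{\mathbf k}|\le n^{-1/(16K^2)}e^{O(K\log\ell)}+2n^{-2}.
$$

Since $K=O(\ell^V)$ and $\log n=e^\ell$, (5) holds with $a=2V+1$. ∎

### A.4 Proof of Theorem 2

*Proof.* We say that a family of variables is $\tilde O(x_n)$ if, for every $c>0$, with high probability all its members are at most $\ell^cx_n$ in absolute value. Write $\langle\cdot\rangle_S$ for an average over the cells of $S$. Put

$$
\xi_{\mathbf k}=-\log E_{\mathbf k}-c_0,\qquad \epsilon=m^{-(V-1)/2},\qquad \delta=m^{-V/2}.
$$

The $\xi_{\mathbf k}$ are centered and have moments of all orders. Since $V\ge2$, we have $\epsilon^2\le\delta\le\epsilon$.

*Step 1: the effect of sorting.* Give $\hat p$ the stick-breaking labels for which (5) holds. Fix $v$ and let $k_*=\lfloor\gamma_v(\ell-2m)\rfloor$. For $k\le k_*$, Lemma 1(b) gives $p_{vk}\ge\sqrt{\eta_n}$. By Lemma 1(c) and (5), slice $k$ is sorted before every slice $j\ge k+b$. Thus each label $k\le k_*$ has rank within $b$ of $k$, and each label above $k_*$ has rank above $k_*-b$.

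The estimator uses only ranks below $k_*-b$. In terms of ranks, every cell it uses has $|\mathbf k|\le\ell-\sqrt{m\ell}+O(m)$. In terms of labels, these cells therefore have $|\mathbf k|\le\ell-m$, and so $|\hat T_{\mathbf k}-T_{\mathbf k}|\le2\sqrt{\eta_n}$. Consequently, Lemma 1(a) holds on these cells with $\hat T$ in place of $T$.

Call $\{(j-1)m+1,\dots,jm\}\subset[N]$ a *block*. A *near-block* is an $m$-element subset of $[N]$ that agrees with a block except within distance $b$ of its endpoints. We have shown that each block of ranks used by the estimator corresponds to a near-block of labels. There are at most $N2^{4b+2}=\ell^{O(1)}$ near-blocks.

*Step 2: uniform bounds.* A *box* is a product of $V$ near-blocks. A *$v$-face* is obtained from a box by replacing its $v$th factor with one element of $[N]$. For a face $F$, let $F^\circ$ be the face in which each near-block is replaced by its block. For a box $\mathcal B$, let $e_{uj}$ be the average of $\xi$ over the face obtained by replacing the $u$th factor with $\{j\}$. We claim that, uniformly over boxes $\mathcal B$, $v$-faces $F$ and $u\ne v$,

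$$
\begin{gathered}
\langle\xi\rangle_F=\tilde O(\epsilon),\qquad \langle1-E\rangle_F=\tilde O(\epsilon),\qquad \langle\xi\rangle_{\mathcal B}=\tilde O(\delta),\\
\langle E\rangle_F-\langle E\rangle_{F^\circ}=\tilde O(\delta),\qquad \langle E_{\mathbf k}\,e_{uk_u}\rangle_F=\tilde O(\delta).
\end{gathered} \tag{A.7}
$$

There are only $\ell^{O(1)}$ choices. By Markov's inequality, it suffices to prove the corresponding bounds in $L^r$, up to logarithmic factors, for each fixed choice and every $r\ge2$. By the Marcinkiewicz–Zygmund inequality, a sum of $M$ independent centered variables with $L^r$ norms at most $x$ has $L^r$ norm at most $C_rx\sqrt M$. This gives the first three bounds. It also gives the fourth, because $F$ and $F^\circ$ both have $m^{V-1}$ cells and differ in $O(bm^{V-2})$ cells.

The last quantity equals $m^{-1}\sum_j\bar E_je_{uj}$. Here $j$ ranges over the $u$th factor of $F$, and $\bar E_j$ averages $E$ over $F\cap\{k_u=j\}$. The summands depend on disjoint slices, so they are independent. By the Cauchy–Schwarz inequality, their $L^r$ norms are $O(\epsilon)$. Their means are $O(\epsilon^2)$, since $\mathbb E(E_{\mathbf k}e_{uj})$ equals either $0$ or $m^{-(V-1)}\mathbb E(E_{\mathbf k}\xi_{\mathbf k})$. The average thus has norm $O(\epsilon/\sqrt m+\epsilon^2)=O(\delta)$, as claimed.

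*Step 3: expansion of the estimator.* We work in stick-breaking labels. Let $\mathcal B=\prod_v\mathcal B_v$ be the random box formed by the first $m$ ranks. The bounds (A.7) apply to it because they are uniform. By Step 1, $Y_{\mathbf k}$ differs from $\log\lambda_{\mathbf k}+\xi_{\mathbf k}$ by errors whose absolute sum is $\tilde O(1)$. These errors change a face or box average by $\tilde O(\epsilon^2)$. Since $\log\lambda_{\mathbf k}$ is additive in the coordinates,

$$
\log\tilde\lambda_{\mathbf k}=\log\lambda_{\mathbf k}+\sum_ve_{vk_v}+\tilde O(\delta).
$$

By Lemma 1(d), $\sum_{k\notin\mathcal B_v}q_{vk}\le\ell^{-V}$. Taylor expansion now gives, for $k\in\mathcal B_v$,

$$
\tilde q_{vk}=q_{vk}\{1+\tilde O(\epsilon)\},\qquad
\log\tilde\rho=\log\rho+\sum_v\sum_{j\in\mathcal B_v}q_{vj}e_{vj}+\tilde O(\delta). \tag{A.8}
$$

Each set averaged over in (6) is a disjoint union of $v$-faces. On such a face $F$, with $v$th label $k$,

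$$
\begin{aligned}
\langle1-\tilde\lambda\hat T\rangle_F
&=\langle1-E\rangle_F-e_{vk}\langle E\rangle_F-\sum_{u\ne v}\langle E_{\mathbf k}e_{uk_u}\rangle_F+\tilde O(\delta)\\
&=\langle1-E\rangle_{F^\circ}-e_{vk}+\tilde O(\delta).
\end{aligned}
$$

The corresponding faces $F^\circ$ partition the deterministic set $S_{vk}$, now read in stick-breaking labels. Define

$$
Z_{vk}=s_n\langle1-E\rangle_{S_{vk}},\qquad \Delta_{n,J}=\sum_v\sum_{k\le J}q_{vk}Z_{vk},\qquad \Delta_n=\Delta_{n,m}.
$$

Substitute the face expansion and (A.8) into (6). Replacing $\tilde q$ by $q$ costs $\tilde O(\epsilon^2)$, and the terms $q_{vk}e_{vk}$ then cancel. Lemma 1(d) allows us to replace $\mathcal B_v$ by $[m]$. Since $s_n\delta=O(\ell^{-1/4})$, we conclude that, with high probability,

$$
|s_n(\log\hat\rho-\log\rho)-\Delta_n|\le\ell^{-1/5}. \tag{A.9}
$$

*Step 4: the limit.* The $Z_{vk}$ are centered and independent of $q$, with variance $s_n^2/|S_{vk}|\to1/\kappa_v$. Within one view they are independent. Hence $\mathbb E\Delta_n^2\le C$, and (7) follows from (A.9) and Chebyshev's inequality.

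Sets $S_{vk}$ and $S_{uj}$ from different views share only $O(\ell^{V-2})=o(s_n^2)$ cells. For fixed $J$, the central limit theorem therefore shows that the $Z_{vk}$ with $k\le J$ converge jointly to independent $\mathcal N(0,1/\kappa_v)$ variables, independent of $q$. Moreover, for $J\le m$,

$$
\mathbb E(\Delta_n-\Delta_{n,J})^2\le C\sum_v\sum_{k>J}\mathbb Eq_{vk}^2, \tag{A.10}
$$

which tends to zero as $J\to\infty$, uniformly in $n$. Thus $(\Delta_n,\sigma)$ converges in distribution to $(\sigma Z,\sigma)$. Finally, $\hat\sigma\to\sigma$ in probability by (A.8) and Lemma 1(d). ∎

### A.5 Proof of Theorem 3

*Proof of part 1.* Fix $t$ and, for now, an integer $J\ge1$. Put $\sigma_J^2=\sum_v\sum_{k\le J}q_{vk}^2/\kappa_v$.

*Step 1: shifting the weights.* For a real number $\alpha$, set

$$
h_{vk}=\frac{\alpha q_{vk}}{\kappa_v}\mathbf 1_{\{k\le J\}},\qquad z_v=\sum_kq_{vk}e^{h_{vk}},\qquad q_{vk}'=\frac{q_{vk}e^{h_{vk}}}{z_v}.
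$$

The function $\sum_v\log z_v$ is smooth and strictly increasing in $\alpha$. At $\alpha=0$ it vanishes and has derivative $\sigma_J^2$. Choose $\alpha$ so that it equals $t/s_n$, taking $\alpha=0$ if there is no solution.

This choice depends only on $x=(q_{vk})_{v\le V,\,k\le J}$. The vector $x$ has a density on a product of open simplices. It is independent of the normalized remaining weights, which the transformation leaves unchanged. By the implicit function theorem, on each compact subset the solution exists for large $n$, $s_n\alpha\to t/\sigma_J^2$, and the map $x\mapsto x'$ converges to the identity in $C^1$. Approximating the density of $x$ in $L^1$ by a continuous function of compact support and changing variables gives

$$
\|\mathcal L(q')-\mathcal L(q)\|_{\mathrm{TV}}\to0. \tag{A.11}
$$

With probability tending to one, the solution exists, and then

$$
\lambda_{\mathbf k}':=\rho_tq_{\mathbf k}'=\lambda_{\mathbf k}e^{h_{\mathbf k}},\qquad h_{\mathbf k}=\sum_vh_{vk_v}.
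$$

*Step 2: the latent likelihood ratio.* Given $q$, let $L$ be the likelihood ratio of $(G_{\mathbf k})_{\mathbf k\in\mathcal D}$ for the shapes $\lambda'$ against the shapes $\lambda$. By (3) and the identity $\Gamma(\lambda)=\Gamma(1+\lambda)/\lambda$,

$$
\log L=\sum_{\mathbf k\in\mathcal D}\big\{h_{\mathbf k}-(e^{h_{\mathbf k}}-1)E_{\mathbf k}\big\}
+\sum_{\mathbf k\in\mathcal D}\Big\{(\lambda_{\mathbf k}'-\lambda_{\mathbf k})\log U_{\mathbf k}-\log\frac{\Gamma(1+\lambda_{\mathbf k}')}{\Gamma(1+\lambda_{\mathbf k})}\Big\}.
$$

The second sum is $O(\max|h_{\mathbf k}|)\sum_{\mathbf k}\lambda_{\mathbf k}(1+|\log U_{\mathbf k}|)=o_P(1)$.

For $k\le J$, the part of slice $(v,k)$ in $\mathcal D$ consists of $S_{vk}$ and $o(s_n^2)$ further cells. Slices from different views share $o(s_n^2)$ cells of $\mathcal D$. Hence

$$
\sum_{\mathcal D}h_{\mathbf k}(1-E_{\mathbf k})=\frac{t\Delta_{n,J}}{\sigma_J^2}+o_P(1),\qquad
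\sum_{\mathcal D}h_{\mathbf k}^2E_{\mathbf k}=\frac{t^2}{\sigma_J^2}+o_P(1).
$$

Since $\max|h_{\mathbf k}|=O_P(1/s_n)$, Taylor expansion gives $\log L=(t\Delta_{n,J}-t^2/2)/\sigma_J^2+o_P(1)$.

By a diagonal argument, this expansion and (A.11) remain true for some sequence $J=J_n\to\infty$ with $J_n\le m$. We use this sequence from now on. By (A.9), (A.10) and $\hat\sigma\to\sigma$,

$$
L-\hat L(t)\overset{p}{\longrightarrow}0,\qquad \hat L(t):=\exp\Big(\frac{t\hat\Delta}{\hat\sigma^2}-\frac{t^2}{2\hat\sigma^2}\Big). \tag{A.12}
$$

The nonnegative variables $L$ have mean one. They converge in distribution to $\exp\{tZ/\sigma-t^2/(2\sigma^2)\}$, which also has mean one. They are therefore uniformly integrable.

*Step 3: passing to the data.* Generate $\mathbf X'$ in the same way as $\mathbf X$, but draw the cells from $p$ conditioned on $\mathcal D$. By Lemma 1(b), the two can be coupled to agree with probability tending to one, under both $\rho_0$ and $\rho_t$. Given the latent weights, the law of $\mathbf X'$ depends only on $(G_{\mathbf k})_{\mathbf k\in\mathcal D}$. The definition of $L$ and (A.11) give

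$$
\sup_{|g|\le1}\big|\mathbb E_{\rho_0}\{Lg(\mathbf X')\}-\mathbb E_{\rho_t}g(\mathbf X')\big|\to0 .
$$

Uniform integrability allows us to replace $\mathbf X'$ by $\mathbf X$. The result says that

$$
\mathbb E_{\rho_0}\big|\mathbb E_{\rho_0}(L\mid\mathbf X)-\Lambda_n(t)\big|\to0.
$$

In particular, $\Lambda_n(t)$ is uniformly integrable. Since $\hat L(t)$ is a function of $\mathbf X$, for every $M>0$,

$$
\mathbb E_{\rho_0}\big|\mathbb E_{\rho_0}(L\mid\mathbf X)-\hat L(t)\wedge M\big|\le\mathbb E_{\rho_0}(L-M)_++\mathbb E_{\rho_0}\big|L\wedge M-\hat L(t)\wedge M\big|.
$$

Let $n\to\infty$ and then $M\to\infty$. By (A.12), $\Lambda_n(t)-\hat L(t)\to0$ in probability. Part 1 follows because $\log\hat L(t)$ is tight.

*Proof of part 2.* We use the classical localization argument (van der Vaart, 1998, Chapter 10), with (7) supplying the tests. Let $w_n(t)$ be the prior density of $\log\rho$ at $\log\rho_t$, divided by its value at $\log\rho_0$. The posterior density of $t=s_n(\log\rho-\log\rho_0)$ is proportional to $w_n(t)\Lambda_n(t)$.

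We have $w_n\to1$ uniformly on compact sets, $w_n(t)\le2$ for $|t|\le c's_n$ with some $c'>0$, and $\int w_n=O(s_n)$. Take $B=V/c$, where $c$ is the constant in the assumption on the prior. By Markov's inequality, the prior mass outside $I_n$ is $O(\ell^{-V})$.

Let $A=\{|\hat\Delta|\le M,\ 1/M\le\hat\sigma\le M\}$. On $A$, the function $\hat L$ is dominated by a fixed bounded integrable function. Part 1, uniform integrability and dominated convergence give, for every $M'$,

$$
\mathbb E_{\rho_0}\Big[\mathbf 1_A\int_{|t|\le M'}|w_n(t)\Lambda_n(t)-\hat L(t)|\,\mathrm dt\Big]\to0 .
$$

If $|t|>M'\ge2M+4$, then $A$ implies $s_n|\log\hat\rho-\log\rho_t|>|t|/2$. For $\rho_t\in I_n$, (7) therefore gives

$$
\mathbb E_{\rho_0}\{\mathbf 1_A\Lambda_n(t)\}=\mathbb P_{\rho_t}(A)\le C(t^{-2}+\ell^{-V}).
$$

For $\rho_t\notin I_n$, bound this probability by $1$. Splitting the integral at $|t|=c's_n$, we obtain

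$$
\mathbb E_{\rho_0}\Big[\mathbf 1_A\int_{|t|>M'}w_n(t)\Lambda_n(t)\,\mathrm dt\Big]\le\frac C{M'}+O\big(s_n^{-1}+s_n\ell^{-V}\big).
$$

Let $n$, then $M'$, then $M$ tend to infinity. By Theorem 2, the probability of $A$ tends to one in this limit. Hence $\int|w_n\Lambda_n-\hat L|\,\mathrm dt\to0$ in probability. The function $\hat L$ is proportional to the $\mathcal N(\hat\Delta,\hat\sigma^2)$ density, and its integral is at least $\hat\sigma$. Normalizing proves the claim. ∎

### A.6 Proof of Corollary 1

*Proof.* Adjoin the partitions to $\mathbf X$. This only enlarges the class of estimators, and it makes the table recoverable. Give $\rho$ the uniform prior on $I$. Theorem 3 holds at every interior point of $I$, so by dominated convergence its conclusion also holds under the joint law of $\rho$ and the data.

Suppose first that $w$ is bounded, and put $\psi(x)=\mathbb E\,w(x|Z|)$. This function is bounded and continuous on $(0,\infty)$. Among intervals of a given length, a normal law gives the most mass to the one centered at its mean. The posterior expected loss of any estimator is therefore at least $\psi(\hat\sigma)$ minus $\|w\|_\infty$ times the total variation distance in Theorem 3. The Bayes risk thus has lower limit at least $\mathbb E\psi(\sigma)$, and the maximum risk is at least the Bayes risk. For unbounded $w$, apply this to $w\wedge M$ and let $M\to\infty$.

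For attainment, (A.9) holds uniformly over $I$, and the law of $\Delta_n$ does not depend on $\rho$. Hence, for bounded continuous $w$, the risk of $\hat\rho$ converges uniformly on $I$ to $\mathbb E\,w(\sigma|Z|)$. ∎
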